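# WORST-CASE POLYNOMIAL MIXING OF GIBBS SAMPLERS FOR GAMMA-TYPE LÉVY DRIVEN MARKOV HAZARD PRIORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Inference under the Lévy driven Markov prior of Nieto-Barajas and Walker (2004) rests on a latent variable Gibbs sampler. We prove that its mixing time is at most polynomial in the sample size, from every starting point and for every right censored data set in a fixed time window. Nothing is assumed about how the data arose. The prior has a fixed decay rate, bounded and regular parameter functions, and a matching gamma jump at zero, as in its constant hazard specification. Without that jump, the bound is also polynomial in the reciprocal of the first failure time. The same results hold for the extended gamma process and for the Pólya urn sampler. We obtain a similar bound for Dirichlet process mixtures of uniform densities, when the base density is bounded above and below on an interval and the data are polynomially separated from its ends. The exponents depend on the prior and are large. When there is no initial jump, we also prove a lower bound for every data set that is polynomial in the number of failures, up to a logarithmic factor.

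*Key words and phrases:* Bayes nonparametrics, canonical paths, Dirichlet process mixture, extended gamma process, Gibbs sampler, Lévy driven Markov process, mixing time.

## 1. Introduction

This paper concerns the time needed to simulate from a nonparametric posterior for a hazard rate. Dykstra and Laud (1981) and Lo and Weng (1989) modelled the hazard as a kernel mixture of a gamma process. Nieto-Barajas and Walker (2004) combined an exponential kernel with a compound Poisson process, which makes the hazard Markov without making it monotone. Their Gibbs sampler attributes each failure to one jump of the driving process. Related schemes are those of Laud, Smith and Damien (1996), Ishwaran and James (2004) and, for Dirichlet process mixtures, Escobar (1994).

Nieto-Barajas and Walker end their paper with the question of whether the sampler converges. They answer it by irreducibility and aperiodicity, which give no rate. There are reasons to fear a bad one. A jump cannot move while any failure is attributed to it, the likelihood can be sharply multimodal in the jump locations, and the number of jumps can grow with the sample.

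Quantitative results for such samplers are scarce. Petrone, Roberts and Rosenthal (1999) proved uniform ergodicity for Dirichlet process mixtures with bounded kernels, by a minorization that deteriorates exponentially with the sample size. Tosh and Dasgupta (2014) showed that the Gibbs sampler for finite normal mixtures can be exponentially slow. Polynomial bounds for other Bayesian problems usually rely on assumptions about the law of the data. Examples are Yang, Wainwright and Jordan (2016) for variable selection, Mou, Ho, Wainwright, Bartlett and Jordan (2019) for a tempered two-component mixture, and Ascolani and Zanella (2024) for hierarchical models.

We show that, for a fixed prior satisfying the conditions of Section 2, the unmodified sampler mixes in polynomial time on every data set in a bounded window. The proof applies to a class of mixtures in which the $i$th latent variable is confined to a half-line. To our knowledge, no worst-case polynomial bound was previously available for the standard Gibbs samplers of these models.

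We borrow three ideas. The representation of the posterior by cumulative counts is the S-path representation of Brunner and Lo (1989) and Ho (2006). Its product form also permits direct recursive calculation, of which the samplers make no use. The labels are handled as permutations with one-sided restrictions, as in Diaconis, Graham and Holmes (2001). The comparison of two states uses the canonical paths and complementary encodings of Jerrum and Sinclair (1989). In our setting the encoding can have exponentially many preimages. The main work is to show that this happens only in states with many redundant jumps, and that such states cannot trap the sampler.

Section 2 states the main result, and Section 3 places it in a more general model. Section 4 constructs the paths and Section 5 controls the redundant jumps. Section 6 returns to the samplers and Section 7 to particular priors. Section 8 gives lower bounds, and Section 9 is a discussion.

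We write $\mathrm{Ga}(\alpha,\beta)$ for the gamma law with mean $\alpha/\beta$, and $\pi(f;E)$ for $\int_E f\,d\pi$. For a measure $\xi$ on the line, $\xi(t)$ is the mass of $(-\infty,t]$. The letter $C$ denotes an absolute constant whose value may change. All functions are Borel.

## 2. Background and Main Result

Fix $a\ge0$, $p\ge0$, $\gamma\in[0,1]$ and $\Upsilon>0$. The hazard rate is

$$x(t)=\int_{[0,t]}e^{-a(t-u)}\,dL(u).$$

Here $L$ has an initial jump $L\{0\}\sim\mathrm{Ga}(p,\beta(0))$, absent if $p=0$. Independently, it has jumps of size $y$ at times $u$ with Poisson intensity $y^{\gamma-1}e^{-\beta(u)y}\,dy\,d\alpha(u)$. We assume the following.

**(A)** For some $b\ge1$, the measure $\alpha$ has a density on $[0,\Upsilon]$, this density and $\beta$ take values in $[1/b,b]$, and $\beta$ is Lipschitz with constant $b$.

The prior of Nieto-Barajas and Walker has $\gamma=1$. Their constant hazard specification, with $\beta=q$, $d\alpha=apq\,du$ and $L\{0\}\sim\mathrm{Ga}(p,q)$, satisfies (A). The prior of Dykstra and Laud has $\gamma=0$ and $a=0$.

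The data are $N$ times in $(0,\Upsilon]$, with ties allowed. Of these, $t_1\le\dots\le t_n$ are failures, with $n\geq1$, and the rest are right censored. Let $Y(t)$ be the number at risk at time $t$, so that the likelihood is $\prod_i x(t_i)\exp(-\int Yx\,dt)$. Put

$$K(u)=\int_u^\infty Y(t)e^{-a(t-u)}\,dt,\qquad \beta_N(u)=\beta(u)+K(u).$$

Each failure has a latent variable $s_i\in[0,t_i]$. The *blocked sampler* repeats two steps.

1. Given $s$, draw $L$ as a sum of independent parts. The first is a process with intensity $y^{\gamma-1}e^{-\beta_N(u)y}\,dy\,d\alpha(u)$. The others are $\mathrm{Ga}(m+\gamma,\beta_N(u))$ jumps, one at each value $u$ taken by $m\ge1$ of the $s_i$. When $p>0$, the jump at zero is instead $\mathrm{Ga}(p+m,\beta_N(0))$, with $m\geq0$.
2. Given $L$, draw the $s_i$ independently, with probabilities proportional to $e^{au}L\{u\}$ on $[0,t_i]$.

For $\gamma=1$ this is the algorithm in Section 5 of Nieto-Barajas and Walker (2004). The *urn sampler* integrates $L$ out, picks $i$ uniformly, and redraws $s_i$ given the other coordinates $s_{-i}$.

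Both samplers leave the posterior $\pi$ of $s$ invariant. Let $t_{\rm mix}$ be the least number of iterations after which, from every starting point, the law of $s$ is within $1/4$ of $\pi$ in total variation. After $r\,t_{\rm mix}$ iterations the distance is at most $2^{-r}$. The same bound then holds for the process $L$ drawn in Step 1, and so for the whole hazard and survival curves.

**Theorem 1.** *Assume (A). There is a constant $C_0$, depending only on $a,b,p$ and $\Upsilon$, such that for every data set in $(0,\Upsilon]$ both samplers satisfy*

$$t_{\rm mix}\le(2N)^{C_0}\quad\text{if }p>0,\qquad\qquad t_{\rm mix}\le\Big\{\frac{2N}{\min(1,t_1)}\Big\}^{C_0}\quad\text{if }p=0.$$

The proof is completed in Section 7.

## 3. Posterior Distributions

An *ordered model* consists of:

- a compact interval $U$, with points $t_1\le\dots\le t_n=\max U$ in it;
- a finite non-atomic measure $\mu$ on $U$;
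- a function $\rho$ on $U$ with $0<\rho_-\le\rho\le\rho_+<\infty$;
- a function $\gamma:U\to[0,1]$ that is constant on each of at most two intervals partitioning $U$.

Let $W$ be the completely random measure on $U$ with jump intensity

$$\frac{y^{\gamma(u)-1}e^{-y/\rho(u)}}{\rho(u)^{\gamma(u)}\,\Gamma(1+\gamma(u))}\,dy\,\mu(du).$$

Put $c(u,m)=\Gamma(m+\gamma(u))/\{m!\,\Gamma(1+\gamma(u))\}$. Since $c(u,1)=1$ and $c(u,m+1)/c(u,m)=(m+\gamma(u))/(m+1)$,

$$c(u,m)\text{ is nonincreasing in }m,\qquad m\,c(u,m)\text{ is nondecreasing in }m,\qquad 1/m\le c(u,m)\le1. \tag{1}$$

A *cluster* $(u,m)$ of a vector $s$ is a value $u$ together with its multiplicity, or mass, $m$. The Palm formula for Poisson processes (see James (2005)) gives, for any $r$ and $\Phi\ge0$,

$$\mathrm E\Big\{\Phi(W)\prod_{i=1}^rW(ds_i)\Big\}=\mathrm E\{\Phi(W_s)\}\prod_{(u,m)}m!\,c(u,m)\rho(u)^m\mu(du). \tag{2}$$

Here $W_s$ is $W$ plus an independent $\mathrm{Ga}(m+\gamma(u),1/\rho(u))$ atom at each cluster.

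The posterior of $(W,s)$ is the law of $W$ multiplied by $\prod_{i\le n}I(s_i\le t_i)W(ds_i)$ and divided by a normalizing constant $Z$. Write $\pi$ for the marginal of $s$. The blocked sampler draws $W$ given $s$ and then $s$ given $W$. By (2), the urn sampler uses

$$\pi(s_i\in du\mid s_{-i})\propto M_i(du):=I(u\le t_i)\,\rho(u)\Big\{\mu(du)+\sum_{(v,m)\text{ in }s_{-i}}(m+\gamma(v))\,\delta_v(du)\Big\}. \tag{3}$$

With $D(u)=\#\{j:t_j\ge u\}$, define

$$\Lambda=\int_U\sum_{m=1}^{D(u)}c(u,m)\,\mu(du),\qquad \epsilon=\inf_{v\in U}\mu(U_v),$$

where $U_v=\{u:D(u)\ge D(v),\ \rho(u)\ge e^{-1/n}\rho(v)\}$. Thus $\Lambda$ is the total weight of all possible clusters, and $U_v$ is a set of locations almost as good as $v$. Note that $\mu(U)\le\Lambda$ and $\mu\{u\le t_1\}\ge\epsilon$. Set

$$\kappa=1+\log n+\Lambda+\log(\rho_+/\rho_-)+\log^+(1/\epsilon).$$

**Theorem 2.** *In every ordered model with $\epsilon>0$, both samplers satisfy $t_{\rm mix}\le e^{C\kappa}$.*

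The proof occupies Sections 4 to 6. Throughout, $x\preceq y$ means $x\le e^{C\kappa}y$.

We first remove the labels. A *configuration* is a measure $\xi=\sum_{i\le n}\delta_{s_i}$, thought of as $n$ particles. Its *heights* are

$$h_j=\xi(t_j)-j+1,\qquad j=1,\dots,n.$$

If the failures choose distinct particles in the order $j=1,\dots,n$, then failure $j$ has $h_j$ choices. So $\xi$ is admissible exactly when all $h_j\ge1$, and it then arises from $\prod_jh_j/\prod m!$ equally likely vectors $s$. Define

$$w(\xi)=\prod_{j}h_j^+\prod_{(u,m)}\rho(u)^m,\qquad c(\xi)=\prod_{(u,m)}c(u,m).$$

Let $\nu$ be the measure that gives a set of $r$ locations the weight $\mu^{\otimes r}/r!$ and counts the assignments of positive masses to them. We set $w=0$ when the total mass is not $n$. The posterior of $\xi$, also written $\pi$, is

$$\pi(d\xi)=Z^{-1}w(\xi)c(\xi)\,\nu(d\xi).$$

We also need versions with pinned locations. For $O\subset U$ with $|O|\le2$, define $\nu_O$ like $\nu$, but with the points of $O$ added to the set of locations. Put $Z_O=\int wc\,d\nu_O$ and, when $Z_O>0$, $d\pi_O=Z_O^{-1}wc\,d\nu_O$. Then

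$$Z_O\preceq Z. \tag{4}$$

To see this, move the cluster at each $v\in O$ to a point of $U_v$. No height decreases, so $w$ falls by a factor of at most $e$, and $c$ by at most $n^2$. Now integrate the new locations against $\mu$. The moved clusters can be identified in at most $n^2$ ways, so $\epsilon^{|O|}Z_O\le en^4Z$.

Two admissible configurations are *neighbours* if one is obtained from the other by moving one particle. Following the idea of Hajłasz (1996), we call $G\ge0$ a *gradient* of $f$ if

$$|f(\xi)-f(\xi')|\le G(\xi)+G(\xi')\quad\text{for all neighbours }\xi,\xi'.$$

In Sections 4 and 5, $f$ is a bounded function of the configuration and $G$ is a gradient of $f$.

## 4. Canonical Paths

Fix a rank $k\in\{0,\dots,n\}$. For an admissible $\xi$, put

$$d_j=|\xi(t_j)-k|,\qquad \tau_j=\frac1{h_j}-\frac1{h_j+d_j}=\frac{d_j}{h_j(h_j+d_j)},$$

$$T^-(u)=\sum_{j:\ t_j\ge u,\ \xi(t_j)<k}\tau_j,\qquad T^+(u)=\sum_{j:\ t_j<u,\ \xi(t_j)>k}\tau_j.$$

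Since $\xi(t)$ is nondecreasing, at most one of the last two sums is nonzero. Let $T=T^-+T^+$, and define

$$X_k(\xi)=\sum_{(u,m)}e^{-mT(u)},\qquad X=\max_kX_k.$$

**Lemma 3.** $\mathrm{Var}_\pi f\preceq\big\{\sup_O\pi_O(e^X)\big\}\,\pi(e^XG^2)$.

**Proof.** Let $A$ and $B$ be independent with law $\pi$. Almost surely they have no common location. Write $A=A^-+A^+$, where $A^-$ consists of the $k$ leftmost particles, and split $B$ in the same way. Put

$$\xi_k=B^-+A^+,\qquad \eta_k=A^-+B^+.$$

The value $\xi_k(t)=\min\{B(t),k\}+\{A(t)-k\}^+$ lies between $A(t)$ and $B(t)$, and so does $\eta_k(t)$. Both configurations are therefore admissible, and $A=\xi_0,\xi_1,\dots,\xi_n=B$ is a path of neighbours. Hence

$$\mathrm{Var}_\pi f=\tfrac12\mathrm E\{f(A)-f(B)\}^2\le2(n+1)\sum_{k=0}^n\mathrm E\,G(\xi_k)^2. \tag{5}$$

It remains to bound the density of $\xi_k$. Fix $k$ and drop it from $\xi_k$ and $\eta_k$.

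Give each cluster of $\xi$ and of $\eta$ the sign of the part it came from. Let $x_j=\{A(t_j)-k\}^+$ and $y_j=\{k-B(t_j)\}^+$. Then $x_j$ is the mass of the plus clusters of $\xi$ at or before $t_j$, and $y_j$ is the mass of its minus clusters after $t_j$. Also $\xi(t_j)-k=x_j-y_j$.

Suppose $x_jy_j>0$, and put $H=k-j+1$. The $j$th heights of $A,B,\eta,\xi$ are then $H+x_j$, $H-y_j$, $H$ and $h_j=H+x_j-y_j$. Since $H\le h_j+d_j$ and $x_jy_j\ge\min(x_j,y_j)\,d_j$,

$$\frac{(H+x_j)(H-y_j)}{Hh_j}=1-\frac{x_jy_j}{Hh_j}\le\exp\{-\min(x_j,y_j)\,\tau_j\}.$$

If $B(t_j)>k>A(t_j)$, the same bound holds with $\eta$ in place of $\xi$. In all other cases the $j$th heights of $\xi,\eta$ are those of $A,B$ in some order. The factors $\rho$ are unchanged, because $\xi+\eta=A+B$. Therefore

$$w(A)w(B)\le w(\xi)w(\eta)\,e^{-J(\xi)-J(\eta)},$$

where, for a signed configuration,

$$J=\sum_j\min(x_j,y_j)\,\tau_j=\sum_{\text{plus}}mT^-(u)+\sum_{\text{minus}}mT^+(u).$$

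Summing over all choices of signs gives

$$\sum e^{-J(\xi)}=\prod_{(u,m)}\{1+e^{-mT(u)}\}\le e^{X(\xi)}. \tag{6}$$

At most one cluster of $A$ and one of $B$ is split. So the set $O$ of common locations of $\xi$ and $\eta$ has at most two points, and (1) gives $c(A)c(B)\le n^2c(\xi)c(\eta)$.

The map from $(A,B)$ to the signed pair $(\xi,\eta)$ is injective and preserves the combined set of locations. It therefore takes $\nu\otimes\nu$ to a restriction of $\nu(d\xi)\sum_O\nu_O(d\eta)$ times counting measure on the signs. Here $O$ runs over the sets of at most two locations of $\xi$. Indeed, both measures give each distinct location one factor $\mu(du)$ and count the remaining discrete data.

By (6), the density of $\xi_k$ with respect to $\pi$ is thus at most

$$n^2e^{X(\xi)}\sum_O\frac{Z_O}{Z}\,\pi_O(e^X).$$

There are at most $2n^2$ terms, so (4) and (5) complete the proof. ∎

## 5. Redundant Clusters

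We now remove the weights $e^X$. A cluster $(u,m)$ is *removable* if there is an adjacent cluster, at $v$, with $\gamma(v)=\gamma(u)$ and

$$w(\xi-m\delta_u+m\delta_v)\ge e^{-1}w(\xi).$$

Let $R(\xi)$ be the number of removable clusters.

**Lemma 4.** *We have $\pi(R)\le22\Lambda$. Moreover, for all $O$ and $r\ge0$,*

$$\pi_O(f^2;R\ge r)\preceq e^{-12r}\pi_O(f^2)+\pi_O(G^2).$$

**Proof.** Let $\sum'$ denote a sum over the removable clusters $(u,m)$ with $u\notin O$. For each of them, fix $v$ as in the definition, and put $\xi^i=\xi-i\delta_u+i\delta_v$ for $0\le i\le m$. We claim that, for $\Phi\ge0$,

$$\pi_O\Big\{{\sum}'\Phi(\xi^m)\Big\}\le22\Lambda\,\pi_O(\Phi),\qquad \pi_O\Big\{{\sum}'\sum_{i<m}\Phi(\xi^i)\Big\}\le2en^3\,\pi_O(\Phi). \tag{7}$$

For the first bound, we recover $\xi$ from $\xi^m$ by choosing $u$ according to $\mu$, one of the two clusters $(v,M)$ adjacent to $u$, and a mass $m<M$. Admissibility of $\xi$ forces $m\le D(u)$. We have $w(\xi)\le e\,w(\xi^m)$, and (1) gives

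$$\frac{c(\xi)}{c(\xi^m)}=\frac{c(u,m)\,c(u,M-m)}{c(u,M)}\le2c\big(u,\min(m,M-m)\big).$$

The sum of the right side over $m$ is at most $4\sum_{m\le D(u)}c(u,m)$. The total factor is therefore at most $8e\Lambda\le22\Lambda$. Taking $\Phi=1$ and $O=\emptyset$ gives $\pi(R)\le22\Lambda$.

For the second bound, $\log w(\xi^i)$ is concave in $i$, so $w(\xi^i)\ge w(\xi)/e$. Also $c(\xi^i)\ge c(\xi)/n$. For $i<m$ the locations are unchanged, and given $\xi^i$ there are at most $2n^2$ choices of $(u,v,i)$. This proves (7).

Passing from $\xi$ to $\xi^m$ can affect the removability only of the clusters at $u$ and $v$ and of the other cluster adjacent to $u$. Hence $R(\xi^m)\ge R(\xi)-3$. Furthermore,

$$|f(\xi)|\le|f(\xi^m)|+2\sum_{i=0}^mG(\xi^i).$$

Put $\omega_r=\pi_O(f^2;R\ge r)$. On $\{R\ge r\}$ the sum $\sum'$ has at least $r-2$ terms. Squaring the last inequality, summing and using (7), we get

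$$(r-2)\,\omega_r\le44\Lambda\,\omega_{r-3}+e^{C\kappa}\pi_O(G^2).$$

For $r\ge r_0=3+44e^{36}\Lambda$, this gives $\omega_r\le e^{-36}\omega_{r-3}+e^{C\kappa}\pi_O(G^2)$. By iteration, for all $r$,

$$\omega_r\le e^{-12(r-r_0)}\pi_O(f^2)+2e^{C\kappa}\pi_O(G^2).$$

Since $r_0\le C\kappa$, the lemma follows. ∎

We need a version of $X$ that also controls neighbours. Let $T^*(u)$ be $T(u)$ with the terms having $d_j\le1$ omitted, and put

$$X_k^*=\sum_{(u,m)}e^{-mT^*(u)/8},\qquad X^*=\max_kX^*_k.$$

Moving one particle changes at most two clusters, and changes each $h_j$ and $d_j$ by at most one. If $d_j\ge2$, the move preserves the sign of $\xi(t_j)-k$ and divides $\tau_j$ by at most $8$. Consequently

$$X(\xi)\le X^*(\xi),\qquad X(\xi')\le X^*(\xi)+2\quad\text{for every neighbour }\xi'\text{ of }\xi. \tag{8}$$

**Lemma 5.** *For all $O$ and all real $t$,*

$$\pi_O(f^2;X^*>t)\preceq e^{-2t}\pi_O(f^2)+\pi_O(G^2).$$

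**Proof.** Fix $k$. A *gap* $g$ is a pair of adjacent clusters, at $v<v'$. Its *level* is $\xi(v)$, and its failures are $J_g=\{j:v\le t_j<v'\}$. Let $S_g$ be the sum of the two masses, and let $l_g=\xi(v-)$. The level lies strictly between $l_g$ and $l_g+S_g$. Define

$$d_g=\mathrm{dist}\big(k,[l_g,l_g+S_g]\big),\qquad h_g=l_g-\#\{j:t_j<v'\},\qquad z_g=\frac{S_g}{\max\{S_g,\min(d_g,h_g)\}}.$$

These quantities do not change when mass is moved between the two clusters.

If $d_g>0$, the *outer* cluster of $g$ is the left one when $l_g+S_g<k$, and the right one when $l_g>k$. In this case every $j\in J_g$ has $d_j\ge d_g+1\geq2$, so $\tau_j$ is a term of $T^*$ at the outer cluster. All but at most four clusters are the outer cluster of such a gap.

Call $g$ *near* if $d_g>0$ and $T^*\le8\log n$ at its outer cluster. The outer clusters of the remaining gaps contribute at most $1$ to $X_k^*$ in total. By the monotonicity of $T^*$, the near gaps form at most two runs of consecutive gaps, one on each side of the rank $k$.

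*Step 1: a deterministic bound.* We show that

$$\sum_{g\text{ near}}z_g\le C\log(2n). \tag{9}$$

We have $z_g\le\min(1,S_g/d_g)+\min(1,S_g/h_g^+)$. The first term is at most $2\log(1+S_g/d_g)$. For alternate gaps on one side, the intervals $(d_g,d_g+S_g)$ are disjoint subsets of $[1,n]$. So the first terms sum to at most $8\log n$.

For the second term, consider the path that starts at $1$, rises by $m$ at each cluster, and falls by one at each failure. At tied times, the cluster comes first. At failure $j$ the path falls from $h_j+1$ to $h_j$. Let $V_g$ be the total variation of its logarithm from just before the rise at $v$ to just after the rise at $v'$. Let $y$ be the minimum of the path over this stretch.

If $V_g\le\log(5/4)$, both masses are at most $y(e^{V_g}-1)\le y/4$. Then $y\ge4$ and $h_g\ge y-1-y/4\ge y/2$, which gives $S_g/h_g\le4(e^{V_g}-1)\le5V_g$. Otherwise $5V_g>1$. In either case $\min(1,S_g/h_g^+)\le5V_g$.

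The path stays in $[1,n+1]$. Over a run of near gaps, the rises of its logarithm therefore exceed the falls by at most $\log(n+1)$. The falls total at most

$$\sum_j\frac1{h_j}=\sum_j\tau_j+\sum_j\frac1{h_j+d_j}\le8\log n+C\log(2n),$$

where $j$ runs over the failures of the run. Here we used the definition of a near gap at the outermost cluster, and the bound $h_j+d_j\ge\max(1,|k-j+1|)$. Each rise belongs to at most two gaps, so (9) follows.

*Step 2: thin gaps.* Consider a gap with $z=z_g\le1/4$, and write $S=S_g$. Then $\min(d_g,h_g)=S/z\geq4S$. Put

$$\Delta=\sum_{j\in J_g}(l_g-j+1)^{-2},\qquad q=\lfloor z^{-1/2}\rfloor\ge2.$$

For real $x\in[0,S]$, let $\phi(x)$ be the value of $\log w$ when the outer cluster has mass $x$ and the other has mass $S-x$. For $j\in J_g$ the height lies between $l_g-j+1$ and $\frac54(l_g-j+1)$. Hence $-\Delta\le\phi''\le0$. Also, at the outer cluster $(u,m)$,

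$$T^*(u)\ge\sum_{j\in J_g}\frac{\min(h_j,d_j)}{2h_j^2}\ge\frac{S\Delta}{4z}. \tag{10}$$

Call the gap *thin* if

$$z\le\tfrac14,\qquad S\sqrt\Delta>2,\qquad \phi(m)>\phi(0)+1,\qquad qm\sqrt\Delta\le1.$$

Suppose that $z\leq1/4$, that the two clusters have the same $\gamma$, and that neither is removable. Then $\phi(m)>\max\{\phi(0),\phi(S)\}+1$. Since $\phi$ exceeds its chord by at most $\Delta S^2/8$, we get $S\sqrt\Delta>2$. If the gap is not thin, it follows that $m\sqrt\Delta>\sqrt z$. Then (10) gives $mT^*(u)\ge1/(2\sqrt z)$, and so $e^{-mT^*(u)/8}\le Cz$.

This last bound is trivial for gaps with $z>1/4$. At most one gap has two different values of $\gamma$, and each removable cluster belongs to at most two gaps. By (9),

$$X_k^*\le2R+\#\{\text{near thin gaps}\}+C\log(2n). \tag{11}$$

*Step 3: thin gaps are unlikely.* Number the gaps from left to right and fix a parity. Let $\mathcal F$ be generated by all the locations and by the levels of the gaps of the other parity. Under $\pi_O$ and given $\mathcal F$, the levels of the gaps of the chosen parity are independent. For these gaps, $S,z,\Delta,q$ and the function $\phi-\phi(0)$ are $\mathcal F$-measurable.

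If $z\le1/4$, the outer mass has conditional probabilities proportional to

$$c(u,m)\,c(u',S-m)\,e^{\phi(m)},\qquad 1\le m<S, \tag{12}$$

where $u'$ is the other location. Suppose that the value $m$ makes the gap thin. Then $qm<S$, and convexity of $\phi(x)+\Delta x^2/2$ gives

$$\phi(qm)-\phi(m)\ge(q-1)\{\phi(m)-\phi(0)\}-\tfrac12q(q-1)m^2\Delta\ge q-\tfrac32.$$

By (1), replacing $m$ by $qm$ multiplies the two factors $c$ together by at least $1/q$. The map $m\mapsto qm$ is injective, so

$$\pi_O(g\text{ is thin}\mid\mathcal F)\le qe^{3/2-q}\le Cz_g.$$

For a run of gaps, let $\Theta$ be the number of thin gaps of the chosen parity, and let $\Sigma$ be the sum of $z_g$ over that parity. By independence, $\pi_O(e^{12\Theta}\mid\mathcal F)\le e^{12C_1\Sigma}$ for an absolute constant $C_1$. Let $E$ be the event that $\Theta>C_1\Sigma+r$ for some $k$ and some run. Markov's inequality and a union bound give $\pi_O(E\mid\mathcal F)\le2n^3e^{-12r}$. Therefore

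$$\pi_O(f^2;E)\le2\,\pi_O\{\mathrm{Var}(f\mid\mathcal F)\}+4n^3e^{-12r}\pi_O(f^2). \tag{13}$$

*Step 4: the conditional variance.* We use the inequality of Efron and Stein (1981). It bounds the variance of a function of independent variables by half the sum of the mean squared changes caused by redrawing one variable.

For any gap, the conditional law of the level is proportional to a log-concave sequence times a factor in $[n^{-2},1]$, as in (12). So, for any value, one of the two tails starting at that value has at most $n^3$ times its probability. The chance that the value lies between two independent draws is thus at most $2n^3$ times its probability. Join the two draws by unit steps, and apply the gradient inequality and the Cauchy–Schwarz inequality. The mean squared change is at most $8n^4\pi_O(G^2)$, and so

$$\pi_O\{\mathrm{Var}(f\mid\mathcal F)\}\le4n^5\pi_O(G^2). \tag{14}$$

Finally, outside $\{R\ge r\}$ and the two events $E$, (9) and (11) give $X^*\le6r+C_2\kappa$ for an absolute constant $C_2$. For $t\geq C_2\kappa$, take $r=(t-C_2\kappa)/6$ and combine Lemma 4 with (13) and (14). For smaller $t$ the assertion is trivial. ∎

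**Theorem 6.** $\mathrm{Var}_\pi f\preceq\pi(G^2)$.

**Proof.** Lemma 5 with $f=1$ and $G=0$ gives $\pi_O(e^X)\preceq1$, uniformly in $O$.

Now let $\pi(f)=0$, take $t\ge0$, and put $f_t=f\,I(X\le t)$. By (8), a gradient of $f_t$ is

$$I(X\le t)\,\{G+|f|\,I(X^*>t-2)\}.$$

Lemmas 3 and 5 give $\mathrm{Var}_\pi f_t\preceq e^t\pi(G^2)+e^{-t}\pi(f^2)$. Lemma 5 gives the same bound for $\pi\{(f-f_t)^2\}$. Hence

$$\pi(f^2)\le e^{C\kappa}\{e^t\pi(G^2)+e^{-t}\pi(f^2)\}.$$

Take $t=C\kappa+1$ and move the last term to the left. ∎

## 6. Posterior Simulation

For a function $f$ of the vector $s$, put $\mathcal D(f)=\sum_i\mathrm E\,\mathrm{Var}(f\mid s_{-i})$. Both samplers are reversible and have nonnegative spectrum. Their Dirichlet forms are $\mathcal D(f)/n$ for the urn sampler and $\mathrm E\,\mathrm{Var}(f\mid W)$ for the blocked sampler; see Liu, Wong and Kong (1994) for the latter. The spectral gap is the infimum of the Dirichlet form divided by $\mathrm{Var}_\pi f$, and it suffices to consider bounded $f$.

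**Lemma 7.** *Both samplers have spectral gap at least $e^{-C\kappa}$.*

**Proof.** Put $G(s)^2=\sum_i\{f(s)-\mathrm E(f\mid s_{-i})\}^2$. Then $\pi(G^2)=\mathcal D(f)$, and $|f(s)-f(s')|\le G(s)+G(s')$ whenever $s$ and $s'$ differ in one coordinate.

Let $\mu_0$ be the normalized restriction of $\mu$ to $\{u\le t_1\}$. The total mass in (3) satisfies

$$\rho_-\epsilon\le|M_i|\le\rho_+(\Lambda+2n).$$

Suppose that $s\sim\pi$, and that $\tilde s$ is obtained by overwriting one coordinate $s_i$. The new value is either that of another coordinate $s_l\le t_i$, or an independent draw from $\mu_0$. Then (3) gives

$$\mathrm E\,\Phi(\tilde s)\preceq\pi(\Phi)\qquad\text{for }\Phi\ge0. \tag{15}$$

Summing over $i$ and $l$ shows that these indices may be chosen by any rule.

Let $F(\xi)$ be the average of $f$ over the vectors with configuration $\xi$. A uniform vector of this kind is generated as follows. List the particles in increasing order. Then, for $j=1,\dots,n$, exchange the entry in position $j$ with the entry in an independent uniform position in $\{j,\dots,\xi(t_j)\}$.

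Redrawing one of these positions changes the result $s$ into a vector $s'$ that differs from it in at most three coordinates. Change these coordinates one at a time. Each intermediate vector is obtained from $s$ or from $s'$ by copying one coordinate onto another. So the Efron–Stein inequality and (15) give

$$\pi\{(f-F)^2\}\preceq\mathcal D(f). \tag{16}$$

A gradient of $F$ is

$$G_F(\xi)=\max_{u\text{ in }\xi}\Big|F(\xi)-\int F(\xi-\delta_u+\delta_v)\,\mu_0(dv)\Big|.$$

When $s_i$ is overwritten by a draw from $\mu_0$, the value of $F$ changes by at most the sum of the values of $|f-F|+G$ at $s$ and at $\tilde s$. Thus (15) and (16) give $\pi(G_F^2)\preceq\mathcal D(f)$. Theorem 6 and (16) now yield $\mathrm{Var}_\pi f\preceq\mathcal D(f)$. This proves the lemma for the urn sampler.

For the blocked sampler, let $s_i'$ be a conditionally independent copy of $s_i$ given $(W,s_{-i})$. Apply (2) with $r=n+1$. Off the diagonal, the law of $(s_i,s_i')$ given $s_{-i}$ is

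$$\frac{M_i(du)\,M_i(du')}{|M_i|}\ \mathrm E\Big\{\frac1{W_{(s_{-i},u,u')}(t_i)}\Big\}.$$

By Jensen's inequality, the expectation is at least $1/\{\rho_+(\Lambda+2n+2)\}$. So, off the diagonal, this law is at least $e^{-C\kappa}$ times the law of two independent draws from (3). It follows that

$$\mathrm E\,\mathrm{Var}(f\mid s_{-i})\preceq\mathrm E\,\mathrm{Var}(f\mid W,s_{-i})\le\mathrm E\,\mathrm{Var}(f\mid W).$$

Summing over $i$ completes the proof. ∎

**Proof of Theorem 2.** A fixed starting point is singular with respect to $\pi$, so we enlarge the model. Let $0<\zeta\le n^{-2}$. Replace each distinct starting location $v$ by an inserted interval of $\mu$-mass $\zeta$, on which $\rho$, $\gamma$ and $D$ keep their values at $v$. The result is an ordered model whose $\kappa$ is larger by at most one.

Start the enlarged chain with the given partition into clusters, drawing each location from $\mu/\zeta$ on its interval. By (2) and (3), the normalizing constant is at most $\{\rho_+(\Lambda+1+2n)\}^n$. The initial density with respect to the enlarged posterior is therefore at most $(e^{C\kappa}/\zeta)^n$. By Lemma 7 and contraction in $L^2$, the distance from that posterior after $r$ steps is at most

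$$(e^{C\kappa}/\zeta)^{n/2}\exp(-re^{-C\kappa}). \tag{17}$$

Collapse the inserted intervals back to points. The two chains can then be coupled to agree until a new cluster is created in an inserted interval. For the urn sampler, (3) bounds the chance of this in one step by $n\zeta\rho_+/(\rho_-\epsilon)$.

For the blocked sampler, let $W_{\rm new}$ be the total size of the fresh jumps in the inserted intervals, so that $\mathrm EW_{\rm new}\le n\zeta\rho_+$. The atom at the current value of $s_i$ is independent of $W_{\rm new}$. It is gamma distributed, with shape at least one and scale at least $\rho_-$. So $s_i$ selects one of these fresh jumps with probability at most

$$\mathrm E\big[(W_{\rm new}/W\{s_i\})^{1/2}\big]\le2(n\zeta\rho_+/\rho_-)^{1/2}.$$

The enlarged posterior, conditioned on avoiding the inserted intervals, is $\pi$. By (3), it fails to avoid them with probability at most $e^{C\kappa}\zeta$. Hence the distance of the original chain from $\pi$ is at most (17) plus $(r+1)e^{C\kappa}\zeta^{1/2}$.

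Take $\zeta=e^{-q\kappa}$ and $r=\lceil qn\kappa e^{C\kappa}\rceil$, where $q$ is a sufficiently large absolute constant. Both terms are then below $1/8$. ∎

## 7. Prior Specifications

**Proof of Theorem 1.** On $[0,t_n]$ take

$$W(du)=e^{au}L(du),\qquad \rho(u)=\frac{e^{au}}{\beta_N(u)},\qquad \mu(du)=\Gamma(1+\gamma)\,\beta_N(u)^{-\gamma}\,d\alpha(u).$$

When $p=0$, this identifies the samplers of Section 2 with those of an ordered model.

When $p>0$, replace the initial jump by the interval $[-1,0)$, with $\gamma(u)=0$, $\rho(u)=\rho(0)$ and $\mu(du)=p\,du$. If $m$ latent variables lie in this interval, its total $W$-mass is $\mathrm{Ga}(p+m,\beta_N(0))$. Its weight in (3) is $\rho(0)(p+m)$, with $m$ now counted in $s_{-i}$. So collapsing the interval to zero gives exactly the samplers of Section 2, and it cannot increase total variation distances. It remains to bound $\kappa$.

Since $Y$ is nonincreasing, $0\le aK\le Y$. Hence $K'=aK-Y\in[-N,0]$ almost everywhere. Also $1/b\le\beta_N\le b+N\Upsilon$. It follows that $\rho_+/\rho_-\le e^{a\Upsilon}b(b+N\Upsilon)$, and that $\log\rho$ is Lipschitz with constant $a+b^2+bN$.

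Put $\delta=1/\{n(a+b^2+bN)\}$. If $p>0$, then $U_v$ contains $[v-\delta,v]$ for $v\ge0$, and contains $[-1,0)$ for $v<0$. If $p=0$, then $U_v$ contains $[v-\delta,v]$ for $v\ge\delta$, and contains $[0,\min(\delta,t_1)]$ otherwise. So $\epsilon\ge c_1N^{-3}$ in the first case and $\epsilon\geq c_1N^{-3}\min(1,t_1)$ in the second, with $c_1>0$ depending only on $a,b,p,\Upsilon$.

Log-convexity of the gamma function gives $\Gamma(m+\gamma)\le m^\gamma\Gamma(m)$. So, on $[0,t_n]$,

$$c(u,m)\,\mu(du)\le\frac1m\Big\{\frac m{\beta_N(u)}\Big\}^{\gamma}d\alpha(u)\le\Big\{\frac1m+\frac1{\beta_N(u)}\Big\}\,d\alpha(u).$$

Moreover $D\le Y$, and

$$\int_0^\Upsilon\frac{Y}{\beta_N}\,du\le\int_0^\Upsilon\frac{aK-K'}{b^{-1}+K}\,du\le a\Upsilon+\log(1+bN\Upsilon).$$

Therefore, whatever the data,

$$\Lambda\le(p+b\Upsilon)(1+\log n)+b\{a\Upsilon+\log(1+bN\Upsilon)\}. \tag{18}$$

So $\kappa$ is at most a constant multiple of $\log(2N)$, plus $\log^+(1/t_1)$ when $p=0$. Theorem 2 completes the proof. ∎

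**Remark.** For $\gamma=1$ the term $b\Upsilon(1+\log n)$ in (18) is not needed. For the constant hazard specification, the bound therefore remains polynomial when the largest observation grows like $\log N$.

Theorem 2 also covers the usual Bayesian model for a decreasing density.

**Corollary 8.** *Let $x_i\mid\theta_i$ be uniform on $(0,\theta_i]$, where $\theta_1,\dots,\theta_n$ are a sample from a Dirichlet process. Suppose that its parameter measure is supported by $(0,\Upsilon]$ and has a density with values in $[1/b,b]$ there. Let $0<\delta\le1$. For all data in $[\delta,\Upsilon-\delta]$, the random scan Pólya urn sampler satisfies $t_{\rm mix}\le(2n/\delta)^{C_0}$, where $C_0$ depends only on $b$ and $\Upsilon$.*

**Proof.** Put $u=-\theta$, and let the $t_i$ be the ordered values of the $-x_i$. Take $U=[-\Upsilon,t_n]$, $\rho(u)=1/|u|$ and $\gamma=0$, and let $\mu$ be the reflected parameter measure. Then (3) is the Pólya urn update. We have $\Lambda\le b\Upsilon(1+\log n)$ and $\rho_+/\rho_-\le\Upsilon/\delta$.

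In the original coordinate, $U_{-\theta}$ contains $[\theta,\theta e^{1/n}]$ if $\theta e^{1/n}\le\Upsilon$, and contains $[\Upsilon-\delta,\Upsilon]$ otherwise. So $\epsilon\ge\delta/(bn)$, and Theorem 2 applies. ∎

## 8. Lower Bounds

We use the inequality $t_{\rm mix}\ge1/(2\lambda)$, where $\lambda$ is the spectral gap. To see it, note that the $t_{\rm mix}$-step kernel minus $\pi$ has norm at most $1/2$ on $L^\infty$. By reversibility and interpolation, the same holds on $L^2$. Hence $(1-\lambda)^{t_{\rm mix}}\le1/2$.

The next result shows that, in general, polynomial growth cannot be replaced by logarithmic growth. Let $\vartheta$ be the posterior expected fraction of the $s_i$ that are nonzero. Thus $\vartheta=1$ when $p=0$.

**Theorem 9.** *Assume (A). There is $c_0>0$, depending only on $a,b,p,\Upsilon$, such that for every data set in $(0,\Upsilon]$ the blocked sampler satisfies*

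$$t_{\rm mix}\ge c_0\,\vartheta^2\sqrt n/\log(2N).$$

*For the urn sampler the bound is $n$ times as large.*

**Proof.** Work in the ordered model of Section 7, and let $Q$ be the number of clusters. Moving a cluster to the left decreases no height. So if $(u,m)$ is not removable, and the adjacent cluster on its left is at $v$ and has the same $\gamma$, then $m\log\{\rho(u)/\rho(v)\}>1$.

By the Cauchy–Schwarz inequality, there are at most $(nV)^{1/2}$ such clusters, where $V$ is the total variation of $\log\rho$. Since $K$ is nonincreasing, $V\le(a+b^2)\Upsilon+\log(1+bN\Upsilon)$. Lemma 4 and (18) give

$$\pi(Q)\le2+22\Lambda+(nV)^{1/2}\le C_3\sqrt n\,\log(2N),$$

with $C_3$ depending only on $a,b,p,\Upsilon$.

Divide $(0,\Upsilon]$ into small cells. Let $g$ take independent symmetric signs on the cells and vanish elsewhere, and put $f(s)=\sum_ig(s_i)$. The Dirichlet form of $f$ is at most $n$ for the blocked sampler, and at most $1$ for the urn sampler.

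Averaged over the signs, $\mathrm{Var}_\pi f$ is the sum of the variances of the cell counts. The mean of $\xi$ is a non-atomic measure. So, as the mesh tends to zero, the lower limit of this sum is at least

$$\pi\Big(\sum_{(u,m):\,u>0}m^2\Big)\ge\frac{(\vartheta n)^2}{\pi(Q)},$$

again by the Cauchy–Schwarz inequality. This bounds $\lambda$ from above, and the theorem follows. ∎

**Example.** Theorem 2 depends on the sets $\{u\le t_i\}$ being nested. Take $\gamma=0$, $\rho=1$ and $n=q^2$. Let $U$ consist of $q$ "row" intervals and $q$ "column" intervals, each of $\mu$-mass $\varepsilon=n^{-4}$. Confine the latent variable $s_{ij}$ to the union of row $i$ and column $j$. The analogue of $\kappa$ is of order $\log n$.

An assignment of the variables to intervals, with occupation numbers $m_v$, has weight $\prod_v(\varepsilon)_{m_v}$, where $(\cdot)_m$ is the rising factorial. For $m\geq1$ we have $\varepsilon(m-1)!\le(\varepsilon)_m\le\varepsilon\,m!$. Let $E_i,E_j'$ be independent standard exponential variables. The arithmetic–geometric mean inequality gives

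$$\sum_{\text{assignments}}\prod_vm_v!=\mathrm E\prod_{i,j}(E_i+E_j')\le q^{-n}(2q)_n\le(q!)^q(n+1)^{2q}.$$

The assignment that uses only rows has weight at least $(\varepsilon\,q!/q)^q$. So the probability that at least $2q-1$ intervals are occupied is at most $\varepsilon^{q-1}q^q(n+1)^{2q}$, which is below $q^{-q}$ for large $q$.

The events "some column is empty" and "some row is empty" are disjoint and equally likely, so each has probability close to $1/2$. A single update that leaves the first event ends with at least $2q-1$ intervals occupied. Using the indicator of that event as a test function gives $\lambda\le5q^{-q}$. The urn sampler therefore needs at least $n^{\sqrt n/2}/10$ steps for large $n$.

## 9. Discussion

Two features of the model drive the proof. First, the exponential kernel factorizes, so a failure restricts its latent variable only through the inequality $s_i\le t_i$. The log weight is then a sum of concave functions of the cumulative counts, and two configurations can exchange their leftmost particles at polynomial cost. Second, a jump can carry many failures only where many individuals are at risk. Together with the gamma-type intensity, this gives the logarithmic bound (18) without any assumption on the data.

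Our results separate polynomial from exponential time. The exponent produced by the proof is far too large to prescribe a run length, and the best exponent remains unknown.

Three cases are not covered. They are a hyperprior on $a$, parameter functions that are unbounded at zero as in the Weibull specification, and generalized gamma processes with $-1<\gamma<0$. In the last case $\Lambda$ can grow like a power of the sample size, and a path that leaves most small clusters in place would seem to be needed.
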